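# Iteration Bounds for a Truncated Exponential Multiplier Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Murphy's multiplier algorithm [10], with exact minimizations, is studied on strictly feasible linear programs whose optimal set is nonempty and bounded. Under mild growth conditions on its parameters it reaches a strictly complementary solution in finitely many iterations. With n variables and parameters fitted to the problem, the worst-case number of iterations is exactly n + 2. With a fixed geometric schedule, m constraints and integer data with subdeterminants at most Δ, the number is O(m + log Δ). When the geometric ratio is a sufficiently large constant, order m/log m iterations can be needed even though some optimal multipliers lie within a factor O(m²) of one another.

---

Let LP denote the linear program

$$\underset{x\in E^n}{\text{Minimize}}\quad c'x \tag{1}$$

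subject to

$$g_i(x)=a_i'x-b_i\le 0\quad\text{for } i=1,\dots,m. \tag{2}$$

We assume throughout that $c\ne0$, that some point satisfies (2) strictly, and that the optimal set is nonempty and bounded. Degeneracy is allowed.

The method of multipliers [16] corrects its trial multipliers by addition. It solves LP in finitely many iterations, as shown by Polyak and Tretyakov [12] and Bertsekas [2], and two iterations suffice if the penalty parameter is large.

The exponential and modified barrier methods correct the multipliers by multiplication. For these methods and their relatives, the known results on LP are asymptotic, with rates ranging from linear to quadratic [1, 9, 14, 18]. Their multiplier estimates are always positive, so they are never optimal if some constraint is slack at a solution.

Murphy [10] proposed a multiplicative method with two unusual features: the penalty is constant on a half-line, and multipliers that vanish are reset to a positive lower bound. He proved that $r_kg_i(x_k)\to0$ on the binding constraints when the multipliers are unique and strictly complementary, where $r_k$ is the penalty parameter. Under further assumptions he argued that convergence is superlinear. He left open how his algorithm compares with the method of multipliers.

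We determine how far these conclusions can be improved for LP. The algorithm terminates finitely, and at a strictly complementary solution (Theorem 1). Such solutions are usually obtained from interior point or rescaling methods [6, 4], and we know of no earlier result of this kind for a multiplicative multiplier method. Theorems 2 and 3 bound the number of iterations. Theorems 4 and 5 show that the first bound is exact, and Theorem 6 shows that the dependence of the second on $m$ is sharp up to a logarithm. All counts refer to exact unconstrained minimizations, not to arithmetic operations.

Let $A$ have rows $a_i'$, and let $\|\cdot\|$ be the $\ell_1$ norm. The dual problem is to minimize $b'\gamma$ over $P=\{\gamma\ge0: c+A'\gamma=0\}$. Its optimal set $\Lambda$ is a nonempty polytope. Let $B$ be the set of indices $i$ such that $\gamma_i>0$ for some $\gamma\in\Lambda$, and put

$$M=\max_{\gamma\in\Lambda}\|\gamma\|,\qquad \omega=\max_{\gamma\in\Lambda}\ \min_{i\in B}\gamma_i,\qquad \kappa=M/\omega. \tag{3}$$

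Fix $w\in\Lambda$ attaining $\omega$. By Hoffman's bound [8] there is a constant $H$ such that each $\gamma\in P$ has some $\hat\gamma\in\Lambda$ with

$$\|\gamma-\hat\gamma\|\le H\,b'(\gamma-\hat\gamma). \tag{4}$$

Murphy's penalty is $\psi(s)=se^s$ for $s\ge-1$ and $\psi(s)=-1/e$ otherwise. Its derivative $p(s)=\max(0,1+s)e^s$ satisfies

$$p(s)\ge1+2s\ \text{ for all } s,\qquad |p(s)-1|\ge|s|\ \text{ for } s\ge-1. \tag{5}$$

Its convex conjugate $\varphi$ is given on $[0,\infty)$ by

$$\varphi(p(s))=s^2e^s,\qquad \varphi'(p(s))=s\qquad\text{for } s\ge-1. \tag{6}$$

Thus $\varphi$ is strictly convex, decreases from $1/e$ to $0$ on $[0,1]$, and satisfies $-1\le\varphi'(t)\le\max(0,\log t)$. We write $V(t)=\varphi(\min(t,1))$.

## The Algorithm

The algorithm uses a vector $\lambda^1>0$ and parameters $r_k>0$ and $0<L_k<U_k$.

**Step 1:** Let $x_k$ be any minimizer of

$$c'x+\frac1{r_k}\sum_{i=1}^m\lambda_i^k\,\psi(r_kg_i(x)). \tag{7}$$

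**Step 2:** Put $s_i^k=r_kg_i(x_k)$ and

$$\gamma_i^k=\lambda_i^kp(s_i^k),\qquad \lambda_i^{k+1}=\min[U_k,\max(\gamma_i^k,L_k)]. \tag{8}$$

The formula in [10] makes $\gamma_i^k$ negative when $s_i^k<-1$. Replacing that value by zero does not change $\lambda^{k+1}$.

We call iteration $k$ *exact* if $x_k$ is optimal, $\gamma^k\in\Lambda$, and for each $i$ just one of $\gamma_i^k$ and $g_i(x_k)$ is zero.

For $\gamma\in P$ we have $\gamma's^k=-r_k(c'x_k+b'\gamma)$. In particular,

$$(\gamma-\tilde\gamma)'s^k=0\quad\text{for all }\gamma,\tilde\gamma\in\Lambda. \tag{9}$$

The first lemma combines the usual proximal interpretation of such methods [13] with the sharp minimum argument of [5].

**Lemma 1.**

a) The function (7) has a minimizer. Whichever minimizer is chosen, $\gamma^k$ is the unique minimizer over $P$ of

$$r_kb'\gamma+\sum_i\lambda_i^k\varphi(\gamma_i/\lambda_i^k). \tag{10}$$

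b) We have $\gamma^k\in\Lambda$ whenever

$$r_k>H\max\{1,\ \log(M/\min_i\lambda_i^k)\}. \tag{11}$$

**Proof:**

Part a: A direction of recession $y$ of (7) satisfies $Ay\le0$ and $c'y\le0$. It is zero because the optimal set is bounded, so a minimizer exists. Stationarity says that $\gamma^k\in P$. Fenchel's inequality gives

$$\lambda_i^k\varphi(\gamma_i/\lambda_i^k)\ge\gamma_is_i^k-\lambda_i^k\psi(s_i^k),$$

with equality if and only if $\gamma_i=\gamma_i^k$. Sum over $i$, and note that $r_kb'\gamma+\gamma's^k$ is constant on $P$.

Part b: Let $\hat\gamma$ correspond to $\gamma^k$ in (4). By part a and convexity,

$$r_kb'(\gamma^k-\hat\gamma)\le\sum_i\varphi'(\hat\gamma_i/\lambda_i^k)(\hat\gamma_i-\gamma_i^k)\le H\max\{1,\log(M/\min_i\lambda_i^k)\}\,b'(\gamma^k-\hat\gamma).$$

By (11), the nonnegative number $b'(\gamma^k-\hat\gamma)$ is zero. ∎

Call iteration $k$ *settled* if $\gamma^k\in\Lambda$ and $U_k\ge M$. A settled iteration need not be exact. The truncation may have removed a multiplier in $B$, and resetting it to $L_k$ destroys dual feasibility. The algorithm then alternates between $\Lambda$ and the set $\{\lambda:\lambda_i\ge L_k\}$, much as in [3]. The next lemma describes one such step.

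**Lemma 2.** Assume $\gamma^{k-1},\gamma^k\in\Lambda$ and $\lambda_i^k=\max(\gamma_i^{k-1},L_{k-1})$, as is the case when both iterations are settled. Put $z=\gamma^k-\gamma^{k-1}$ and $d_i=(\lambda_i^k-\gamma_i^{k-1})p(s_i^k)\ge0$.

a) We have $s_i^k\le1+\log m$ for all $i$, and

$$\sum_{i\in B}\lambda_i^k\varphi(p(s_i^k))\le L_{k-1}\sum_{i\in B}V(\gamma_i^{k-1}/L_{k-1})\le mL_{k-1}/e. \tag{12}$$

b) There are constants $\chi,\chi_1\ge1$, depending only on LP, with $\|z\|\le\chi\|d\|\le\chi_1L_{k-1}$.

c) If $\gamma_i^{k-1}\ge L_{k-1}$ for all $i\in B$, then $\gamma^k=\gamma^{k-1}$ and iteration $k$ is exact.

**Proof:**

Part a: Compare the values of (10) at $\gamma^k$ and $\gamma^{k-1}$. The linear terms agree, and so do the terms with $i\notin B$. What remains is (12). If $s_i^k>1$, then $i\in B$, and (6) and (12) give $\exp(s_i^k)\le m/e$.

Part b: Let $W$ be the span of $\Lambda-\Lambda$. Then $z\in W$, and $s^k$ is orthogonal to $W$ by (9).

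An elementary vector of $W$ is a nonzero vector of minimal support. There are finitely many up to scaling, so the ratios of their nonzero components are bounded in absolute value by some $\chi_0$. By [15], $z$ is a sum of at most $m$ elementary vectors whose nonzero components have the same signs as the corresponding components of $z$. Let $y$ be one of them. We have

$$z_i-d_i=\gamma_i^{k-1}(p(s_i^k)-1). \tag{13}$$

If $|z_i|>d_i$ throughout the support of $y$, then (13) shows that $s_i^ky_i>0$ there. This contradicts $y's^k=0$. Hence $0<|y_i|\le|z_i|\le\|d\|$ for some $i$, and so $\|z\|\le m^2\chi_0\|d\|$. Finally, part a gives $\|d\|\le m\,p(1+\log m)L_{k-1}$.

Part c: The middle term of (12) is zero. Hence $s_i^k=0$ and $\gamma_i^k=\gamma_i^{k-1}>0$ on $B$. Off $B$ we have $\gamma_i^k=0$, so $s_i^k\le-1$. Thus $x_k$ is feasible and strictly complementary to $\gamma^k$. ∎

**Theorem 1.**

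Assume

(a) $L_k\to0$ and $U_k\to\infty$,

(b) $r_k/\log(1/L_{k-1})\to\infty$.

Then, from some iteration on, $\gamma^k$ is constant and every iteration is exact.

**Proof:** By Lemma 1 all late iterations are settled. By Lemma 2b, $\gamma^k-\gamma^{k-1}\to0$. Among the cluster points of $\gamma^k$, choose $\bar\gamma$ with maximal support $F$. We claim that $F=B$.

Suppose that $Z=B\setminus F$ is nonempty. Let $\nu=\min_{i\in F}\bar\gamma_i$ and $0<\epsilon\le\nu/(8\chi)$. Take a large $k$ with $\|\gamma^{k-1}-\bar\gamma\|\le\epsilon$.

For $i\in F$ we have $\lambda_i^k=\gamma_i^{k-1}\ge\nu/2$ and $\gamma_i^k>0$, so $|s_i^k|\le2\|z\|/\nu$ by (5). Applying (9) to $\gamma^{k-1}-\bar\gamma$ gives

$$\sum_{i\in Z}\gamma_i^{k-1}s_i^k\ge-2\epsilon\|z\|/\nu.$$

The vector $d$ vanishes outside $Z$. Therefore (13), (5) and Lemma 2b yield

$$\sum_{i\in Z}(\gamma_i^k-\gamma_i^{k-1})\ge\|d\|-\frac{4\epsilon}{\nu}\|z\|\ge\frac1{2\chi}\|\gamma^k-\gamma^{k-1}\|. \tag{14}$$

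Suppose first that $\gamma^k$ does not converge to $\bar\gamma$. For small $\epsilon$ it then travels infinitely often from within distance $\epsilon/2$ of $\bar\gamma$ to beyond distance $\epsilon$. At the first point beyond that distance, (14) gives $\sum_Z\gamma_i^k\ge\epsilon/(4\chi)$, while the components in $F$ are still at least $\nu/2$. A cluster point of these exit points has support strictly containing $F$, which is impossible.

Suppose next that $\gamma^k\to\bar\gamma$. By (14), $\sum_Z\gamma_i^k$ is eventually nondecreasing. It tends to zero, so it is eventually zero, and then (14) gives $z=0$. Thus $s_i^k=0$ on $F$ and $s_i^k\le-1$ on $Z$. This makes $(w-\bar\gamma)'s^k<0$, contrary to (9).

Hence $F=B$. For some large $k$ we therefore have $\min_B\gamma_i^k\ge\sup_{j\ge k}L_j$, and Lemma 2c applies to all later iterations. ∎

When $L_k$ is nonincreasing, assumption (b) follows from Murphy's condition $r_kL_k\to\infty$. His condition $U_k/r_k\to0$ is not needed.

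## Upper Bound Results

We first allow the parameters to depend on the problem.

**Theorem 2.**

There is a $\theta\in(0,1)$, depending only on LP, with the following property. If every iteration satisfies (11), $U_k\ge M$ and

$$L_k\le\theta\min\{\gamma_i^k:\gamma_i^k>0\},$$

then iteration $n+2$ is exact, for any $\lambda^1>0$.

**Proof:** All iterations are settled. Let $S_k$ be the support of $\gamma^k$. Let $T_k$ consist of those $i\in B$ for which $a_i$ lies in the span of $\{a_j:j\in S_k\}$.

For $i\in S_{k-1}$ and small $\theta$, Lemma 2b gives

$$|p(s_i^k)-1|=|z_i|/\gamma_i^{k-1}\le\chi_1\theta<1,$$

so $|s_i^k|\le\chi_1\theta$ by (5). On $B$ we have $s_i^k=r_ka_i'(x_k-x^*)$ for any optimal $x^*$. Since there are finitely many possible supports, it follows that $|s_i^k|\le\chi_2\theta$ on $T_{k-1}$, with $\chi_2$ depending only on LP.

Take $\theta$ so small that $\chi_2\theta<\omega/(2M)$. Then $T_{k-1}\subseteq S_k$. If $S_k=T_{k-1}\ne B$, then $s_i^k\le-1$ on $B\setminus T_{k-1}$, and (9) gives the contradiction

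$$0=(w-\gamma^{k-1})'s^k\le2M\chi_2\theta-\omega<0.$$

So the rank of $\{a_i:i\in S_k\}$ increases at each iteration until $T_k=B$. It is at least one at the first iteration, since $c\ne0$. Therefore $T_n=B$ and $S_{n+1}=B$, and Lemma 2c applies at iteration $n+2$. ∎

The next bound requires no knowledge of $\theta$.

**Theorem 3.**

Assume

(a) $L_k\le L_{k-1}/2$ for all $k\ge2$,

(b) all iterations $k\ge k_0$ are settled, and $L_{k_0}\le M$.

Then every iteration $k\ge k_0+C(m+\log\kappa)$ is exact, where $C$ is an absolute constant.

**Proof:** By increasing $k_0$ by $\lceil\log_2(400m\kappa^2)\rceil$, we may assume $L_{k_0}\le\omega^2/(400mM)$. Define

$$u_k=\sum_{i\in B}V(\gamma_i^k/L_k)\in[0,m],\qquad \Psi_k=\sum_{i\in B}w_i\sqrt{L_{k-1}/\lambda_i^k}\le M.$$

Fix $k>k_0$, and write $s_i=s_i^k$ and $\mu_i=\lambda_i^k/L_{k-1}\ge1$. By (a), $\gamma_i^k/L_k\ge2\mu_ip(s_i)$.

If $s_i<0$, it follows that $V(\gamma_i^k/L_k)\le\mu_i\varphi(p(s_i))$. If $s_i\ge0$, then $V(\gamma_i^k/L_k)=0$ and $\varphi(p(s_i))\ge s_i^2$. So (12) gives

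$$\sum_{s_i\ge0}\mu_is_i^2\le u_{k-1}-u_k=:\epsilon_k,\qquad\text{and hence}\qquad\sum_{s_i\ge0}w_is_i\le\sqrt{\epsilon_k}\,\Psi_k. \tag{15}$$

For $-1<s_i<0$ we have $\gamma_i^ks_i^2\le\lambda_i^k\varphi(p(s_i))$. By (9), the Cauchy–Schwarz inequality and (12),

$$-w's^k=-(\gamma^k)'s^k\le\sum_{-1<s_i<0}\gamma_i^k|s_i|\le\sqrt{MmL_{k-1}}\le\omega/20. \tag{16}$$

Let $I=\{i\in B:s_i<-1/10\}$. From (15) and (16),

$$\frac1{10}\sum_{i\in I}w_i\le\sqrt{\epsilon_k}\,\Psi_k+\frac{\omega}{20}.$$

If $I$ is nonempty, then $\omega\le\sum_Iw_i$. In every case, therefore, $\sum_Iw_i\le20\sqrt{\epsilon_k}\,\Psi_k$.

For $i\in B\setminus I$ we have $\lambda_i^{k+1}/L_k\ge2p(-1/10)\mu_i\ge(5/4)^2\mu_i$. Adding the contributions of $I$ and $B\setminus I$ gives

$$\Psi_{k+1}\le\left(\tfrac45+20\sqrt{\epsilon_k}\right)\Psi_k. \tag{17}$$

The $\epsilon_k$ are nonnegative and sum to at most $m$. By the inequality of arithmetic and geometric means, the product of $K$ consecutive factors in (17) is at most $(4/5+20\sqrt{m/K})^K$. This is at most $0.9^K$ once $K\ge40000m$.

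Thus $\Psi_k<\omega$ for all $k\ge k_0+C(m+\log\kappa)$. This forces $\lambda_i^k>L_{k-1}$, and hence $\gamma_i^{k-1}>L_{k-1}$, for every $i\in B$. Lemma 2c now applies. ∎

**Corollary.** Let the data be integers, and let the subdeterminants of $[A'\ c]$ be at most $\Delta$ in absolute value. With $\lambda_i^1=1$, $L_k=2^{-k}$, $U_k=2^k$ and $r_k=4^k$, every iteration after the first $O(m+\log\Delta)$ is exact.

**Proof:** By Cramer's rule, the nonzero components of a vertex of $P$ lie in $[1/\Delta,\Delta]$. Averaging at most $m$ optimal vertices gives $1/(m\Delta)\le\omega\le M\le m\Delta$.

The value of $b'\gamma$ at a nonoptimal vertex exceeds the minimum by at least $\Delta^{-2}$. Each extreme ray of $P$ has an integer generator $y$ with $\|y\|\le m\Delta$, and $b'y\ge1$ by strict feasibility. Decomposing a point of $P$ into vertices and rays shows that (4) holds with $H=2m\Delta^3$. By Lemma 1b, Theorem 3 applies with $k_0=O(\log(2m\Delta))$. ∎

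## Lower Bound Results

Our first examples have constraints arranged in layers. At each iteration the newest layer is out of balance, and this pushes all later layers into the region where $\psi$ is constant.

Write $x=(y_1,\dots,y_n)$. Given positive numbers $\beta_j$ and $C_j$ with $\beta_{n+1}\ge1$, define linear forms

$$h_0=\beta_1y_1,\qquad h_1=2h_0,\qquad h_j=2h_{j-1}-C_jy_j\quad(2\le j\le n).$$

The problem is to minimize $-y_1$ subject to the $m=2n$ constraints

$$
\begin{array}{ll}
\text{layer }1: & h_0\le0,\\
\text{layer }j\ (2\le j\le n): & h_{j-1}+y_j\le0,\quad h_{j-1}-\beta_jy_j\le0,\\
\text{layer }n+1: & \beta_{n+1}h_n\le0.
\end{array} \tag{18}
$$

The point $(-1,0,\dots,0)$ is strictly feasible. The only optimal solution is $x=0$, because $y_1=0$ forces $y_2=\dots=y_n=0$ in turn. Since $b=0$, we have $P=\Lambda$, and a change of scale in $x$ reduces (7) to the case $r_k=1$.

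For $k\le n$, let $\mathrm{LP}_k$ be the problem in $y_1,\dots,y_k$ with only the first $k$ layers. It also satisfies our standing assumptions, and it does not involve $C_k$.

**Lemma 3.** Let $k\le n$, $r_k=1$ and $\lambda^k>0$. If $k=1$, assume $\beta_1\lambda_1^1=4$. If $k\ge2$, let $\lambda_+,\lambda_-$ be the multipliers of the two constraints in layer $k$, let $h$ be the value of $h_{k-1}$ at some minimizer of (7) for $\mathrm{LP}_k$, and assume

$$\beta_k\lambda_-=2\lambda_+,\qquad C_k\ge8(1+\beta_k)(1+2h). \tag{19}$$

Then (7) for $\mathrm{LP}_k$ has a minimizer with $h_k\le-1$. Extended by zeros, this point minimizes (7) for the full problem and gives $g_i\le-1$ in all later layers, whatever the later $\beta_j$ and $C_j$ are.

**Proof:** For $k=1$, stationarity gives $p(h_0)=1/4<p(-1/2)$, so $h_1<-1$.

Let $k\ge2$. The variable $y_k$ occurs in $\mathrm{LP}_k$ only in layer $k$. If $h\le-1$, we may therefore take $y_k=0$, and then $h_k\le-2$. If $h>-1$, stationarity reads

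$$p(h+y_k)=2p(h-\beta_ky_k), \tag{20}$$

which forces $y_k>0$. This gives $h_k\le-1$ when $h\le-1/2$.

Now let $h>-1/2$. Either $\beta_ky_k>1/4$, or both arguments in (20) exceed $-3/4$. On that range $(\log p)'\le5$, so in the second case $\log2\le5(1+\beta_k)y_k$. In both cases $y_k\ge1/(8(1+\beta_k))$, and (19) gives $h_k\le-1$.

At the extended point, $h_j=2^{j-k}h_k\le-1$ for $j\ge k$. Every term of (7) belonging to a later layer thus takes its least possible value. ∎

**Theorem 4.**

In (18) take $\beta_1=4$, $\beta_2=\dots=\beta_n=2$, $\beta_{n+1}=1$ and $C_j=\lceil24(3+2\log 2n)\rceil$. Start from $\lambda_i^1=1$. Then for all $r_k>0$, all $0<L_k<U_k$ with $U_k\ge1$, and every choice of minimizers, none of $x_1,\dots,x_{n+1}$ is optimal.

**Proof:** The dual equation for $y_1$ has the form

$$\sum_i\pi_i\gamma_i=1,\qquad\text{with all }\pi_i\ge4. \tag{21}$$

Hence $M\le1/4$, and all iterations are settled. We show by induction that, for $k\le n$, the vector $\gamma^k$ vanishes beyond layer $k$. For $k=1$ this follows from Lemma 3 and the uniqueness in Lemma 1a.

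Let $k\ge2$. Both multipliers of layer $k$ equal $L_{k-1}$, so the first condition in (19) holds. The restriction of $\gamma^{k-1}$ to the first $k$ layers is dual feasible, hence dual optimal, for $\mathrm{LP}_k$. Also $\lambda_i^k=\max(\gamma_i^{k-1},L_{k-1})$.

The comparison that proves Lemma 2a therefore applies to $\mathrm{LP}_k$. With $r_k$ scaled to one, it bounds every constraint value at a minimizer by $1+\log2n$. Since $h$ is a convex combination of the two values in layer $k$, the second condition in (19) holds. Lemmas 3 and 1a complete the induction.

Consequently $r_kg_m(x_k)\le-1$ for $k\le n$, so $x_k\ne0$. If $x_{n+1}=0$, then $\lambda^{n+1}\in P$. But $\lambda^{n+1}\ge\gamma^n$, with strict inequality in the last component, so these vectors cannot both satisfy (21). ∎

Theorems 2 and 4 show that the worst case, with the best parameters, is exactly $n+2$ iterations. The method of multipliers solves (18) in two iterations for every penalty parameter. Its first update is dual feasible, hence optimal, and an augmented Lagrangian with optimal multipliers is minimized only at solutions.

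A different Step 2 does not remove the delay. By an *update rule* we mean any deterministic choice of $r_k>0$ and $\lambda^k>0$ based on $m$, $c$, the earlier points $x_j$, and the values and gradients at $x_j$ of the functions $\psi(r_jg_i(\cdot))$. The next proof is a resisting oracle argument in the sense of [11].

**Theorem 5.**

For every update rule and every $n$, there are a problem of the form (18) and a choice of minimizers such that the optimal solution minimizes none of the first $n+1$ functions (7).

**Proof:** We fix the coefficients as the rule runs. When it proposes $r_k$ and $\lambda^k$ with $k\le n$, choose $\beta_k$, and then $C_k$ if $k\ge2$, as Lemma 3 requires. Return the minimizer given by that lemma, divided by $r_k$.

For every constraint in a later layer, the rule sees the value $-1/e$ and the gradient zero. These answers remain correct whatever coefficients are chosen afterwards. Since $\gamma_m^k=0$, Lemma 1a shows that $x=0$ is not a minimizer.

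At iteration $n+1$, the point $x=0$ is a minimizer only if $c+A'\lambda^{n+1}=0$. This equation holds for at most one of the choices $\beta_{n+1}=1$ and $\beta_{n+1}=2$. Take one for which it fails. ∎

We turn to Theorem 3. Its term $\log\kappa$ is needed. An exact iteration $k\ge2$ has $\lambda_i^k=\gamma_i^k$ on $B$, so $L_{k-1}\le\omega$. If $L_k=q^{-k}$ and $M=1$, this requires $k>\log_q\kappa$.

One might expect the term $m$ to disappear when the optimal multipliers are of comparable size. The next theorem shows that it cannot be reduced by more than a logarithmic factor, even for $\kappa=O(m^2)$.

**Theorem 6.**

There is an absolute constant $q_0$ with the following property. For all integers $q\ge q_0$ and $K\ge2$, there is a problem LP with

$$b=0,\qquad m=O(K\log K),\qquad 1\le M=O(m),\qquad\kappa=O(m^2)$$

on which the algorithm with $\lambda_i^1=1$, $L_k=q^{-k}$, $U_k=q^k$ and any $r_k>0$ gives

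$$\max_i r_kg_i(x_k)\ge1\quad\text{for } k=1,\dots,K.$$

The implied constants depend only on $q$.

**Proof:** We prescribe the iterates first and fit a problem to them afterwards, an approach familiar from worst-case analysis [17].

Put $\ell_k=q^{1-k}$. A *row* is a sequence $s^1,\dots,s^K$ together with a reference value $\bar\gamma\ge0$. It generates the multipliers

$$\gamma^k=\max(\gamma^{k-1},\ell_k)\,p(s^k),\qquad\gamma^0=0.$$

Lowering an entry $s^k\le-1$ changes none of them. We shall choose rows $i=1,\dots,m$ such that, for all $1\le j,k\le K$,

$$G_{jk}:=\sum_i(\gamma_i^j-\bar\gamma_i)s_i^k=0,\qquad\sum_i(\gamma_i^j-\bar\gamma_i)=0. \tag{22}$$

The first group of rows supplies the violated constraints. The next two make $G$ negative on its diagonal and positive elsewhere. That sign pattern lets us cancel $G$ by lowering entries.

*Group 1.* Let $N=\lceil1025\log K\rceil$. There are sets $T_1,\dots,T_K\subseteq\{1,\dots,N\}$ with

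$$T_k\cap T_{k+1}=\emptyset,\qquad |T_j\cap T_k|\ge N/32\quad\text{for }|j-k|\ne1.$$

To see this, take independent uniformly random subsets $X_0,\dots,X_K$, and put $T_k=X_k\setminus X_{k-1}$. For $|j-k|\ne1$, the points lie in $T_j\cap T_k$ independently, each with probability at least $1/16$. By Hoeffding's inequality [7], the probability that some requirement fails is at most $K^2e^{-N/512}<1$.

For $i\le N$ put $\bar\gamma_i=0$, and let $s_i^k=63$ if $i\in T_k$ and $s_i^k=-1$ otherwise. Then $\gamma_i^j=p(63)\ell_j$ on $T_j$ and $\gamma_i^j=0$ off it. These rows contribute

$$p(63)\ell_j\left(64|T_j\cap T_k|-|T_j|\right)$$

to $G_{jk}$. This is at least $N\ell_j$ when $|j-k|\ne1$. It is always at most $C_0N\ell_j$ in absolute value, where $C_0=63p(63)$. Also

$$\sum_{i\le N}s_i^k=64|T_k|-N\ge N. \tag{23}$$

*Group 2.* Let $\alpha=p(-1/2)$. For each $t=1,\dots,K+1$, take $\lceil Nq^{5/4}/\alpha\rceil$ rows with $\bar\gamma=\alpha\ell_t$ and

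$$s^k=-1\ \ (k<t),\qquad s^k=-\tfrac12\ \ (k=t),\qquad s^k=0\ \ (k>t).$$

For $q\ge1/\alpha$ we have $\gamma^j=0$ when $j<t$ and $\gamma^j=\bar\gamma$ when $j\ge t$. Such a row contributes $\alpha\ell_t|s^k|$ to $G_{jk}$ if $t>j$, and zero otherwise.

The group's total contribution lies between $0$ and $4Nq^{1/4}\ell_j$. When $j\ge k-1$, the rows with $t=j+1$ alone contribute at least $\frac12Nq^{1/4}\ell_j$.

*Group 3.* For each $t=1,\dots,K$ and each sign, take $Nq$ rows with

$$\gamma^j=1\pm\frac14\sum_{l\in\{t,t+1\},\ l\le j}\sqrt{\ell_l},\qquad\bar\gamma=1\pm\frac14\left(\sqrt{\ell_t}+\sqrt{\ell_{t+1}}\right).$$

These multipliers lie in $[1/2,3/2]$ and determine the entries $s^k$. The entry $s^k$ is zero unless $k\in\{t,t+1\}$. In that case it has the chosen sign, and $\sqrt{\ell_k}/6\le|p(s^k)-1|\le\sqrt{\ell_k}/2$. By (5) and the bound $p'\le5$ on $[-1/2,1/2]$,

$$\sqrt{\ell_k}/30\le|s^k|\le\sqrt{\ell_k}/2.$$

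One row contributes $-\frac14|s^k|\sum_{l\in\{t,t+1\},\,l>j}\sqrt{\ell_l}$ to $G_{jk}$. The total contribution of the group is therefore

- zero for $j>k$;
- between $-Nq^{1/2}\ell_j$ and $-Nq^{1/2}\ell_j/60$ for $j=k$;
- between $-N\ell_j$ and $0$ for $j=k-1$;
- between $-Nq^{-1/2}\ell_j$ and $0$ for $j\le k-2$.

Adding the three groups, we find

$$\frac{G_{jk}}{N\ell_j}\ \begin{cases}\le C_0+4q^{1/4}-q^{1/2}/60 & \text{if } j=k,\\ \ge\frac12q^{1/4}-C_0-1 & \text{if } |j-k|=1,\\ \ge1-q^{-1/2} & \text{if } |j-k|\ge2.\end{cases}$$

Choose $q_0\ge p(63)$ so large that, for $q\ge q_0$, the first bound is at most $-1$ and the other two are at least $1/2$. All entries satisfy $|G_{jk}|=O(N\ell_j)$.

*Group 4.* For each $t=1,\dots,K$, take one row with $\bar\gamma=0$ and $s^t=0$. Its other entries will be at most $-1$ and are fixed below. Its multiplier is $\ell_t$ at iteration $t$ and zero at all other iterations.

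*Group 5.* Let $\delta_j$ be the sum of $\gamma_i^j-\bar\gamma_i$ over Groups 1 to 4. The two signs in Group 3 cancel, so $\delta_j=O(N\ell_j)$. Take $J$ rows with $\bar\gamma=1$ and $\gamma^j=1-\delta_j/J$. This gives the second equation in (22).

We take $J\ge4N$ to be a sufficiently large multiple of $N$, the factor depending only on $q$. These multipliers then lie in $[1/2,3/2]$, and the corresponding entries satisfy $|s^k|=O(N/J)$ by (5). We may thus arrange that $|s^k|\le1/8$, and that the group's contribution $-\delta_js^k$ to $G_{jk}$ is at most $N\ell_j/4$ in absolute value.

*Cancelling $G$.* Without Group 4, we now have $G_{kk}<0$ and $G_{jk}\ge N\ell_j/4\ge\ell_j$ for $j\ne k$.

For each $k$, take one row of Group 2 with $t=k+1$, and lower its entry $s^k$ by $|G_{kk}|/(\alpha\ell_{k+1})=O(N)$. This adds $|G_{kk}|$ to $G_{jk}$ for $j\le k$ and changes nothing else. The diagonal is now zero.

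In row $t$ of Group 4, put $s^k=-G_{tk}/\ell_t$ for $k\ne t$, using the current values of $G$. These entries are at most $-1$ and have size $O(N)$. They cancel all remaining entries of $G$, so (22) holds.

*The last row.* We add one row with $\bar\gamma=0$ and all entries at most $-1$. It does not affect (22).

Define $v_i=1$ on Group 1 and on the last row, $v_i=\epsilon$ on Groups 2, 3 and 4, and $v_i=-\nu$ on Group 5, where $\nu$ is chosen so that $\sum_iv_i=0$.

Groups 2, 3 and 4 have $O(KN)$ rows, and for each $k$ the sum of their $|s_i^k|$ is $O(KN)$. We can therefore choose $\epsilon\le1/2$, of order $1/K$, so that $\epsilon$ times either quantity is at most $N/4$. Then $J\nu\le2N$ and $\nu\le1/2$.

By (23), the rows other than the last contribute at least $N-N/4-2N/8\ge1$ to $v's^k$. Let the entry $s^k$ of the last row be the negative of that contribution. Then $v's^k=0$ for all $k$, and every component of $\bar\gamma+v$ is at least $\epsilon$.

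*The problem.* Let $\mathbf 1\in E^m$ be the vector of ones. Let the columns of $A$ be a basis of the span of $\mathbf 1,s^1,\dots,s^K$. Put $b=0$ and $c=-A'\bar\gamma$, which is nonzero because $\mathbf 1'\bar\gamma>0$.

Then $P=\Lambda$ consists of the $\gamma\ge0$ for which $\gamma-\bar\gamma$ is orthogonal to that span. By (22) it contains $\gamma^1,\dots,\gamma^K$. It also contains the positive vector $\bar\gamma+v$, so $x=0$ is the only optimal solution. The solution of $Ax=-\mathbf 1$ is strictly feasible.

The number $m$ is of order $KN$. We have $1\le M=\|\bar\gamma\|=O(m)$ and $\kappa\le M/\epsilon=O(m^2)$.

All prescribed multipliers are at most $p(63)\le U_k$. By induction on $k$, the gradient of (7) at the solution of $r_kAx=s^k$ is $c+A'\gamma^k=0$. By Lemma 1a, the algorithm generates the prescribed $\gamma^k$ whichever minimizers it uses. In particular, $r_kg_i(x_k)=63$ for $i\in T_k$. ∎

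## Conclusion:

On the linear programs considered here, Murphy's limit $r_kg_i(x_k)\to0$ improves to finite termination, with no uniqueness assumption. The truncation removes the multipliers of slack constraints exactly, and the lower bound restores those removed in error.

The cost is the number of iterations. With the best parameters the algorithm needs $n+2$ in the worst case, against two for the method of multipliers, and no update rule of the kind in Theorem 5 does better. In this respect the method of multipliers is superior, while Murphy's algorithm has the merit of always ending at a strictly complementary pair.

A factor $\log m$ remains between Theorems 3 and 6. We have also not determined whether Theorem 6 holds for small ratios such as $q=2$.

---

1. Auslender, A., M. Teboulle and S. Ben-Tiba, "Interior Proximal and Multiplier Methods Based on Second Order Homogeneous Kernels," Math. Oper. Res. 24 (1999), pp. 645–668.

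2. Bertsekas, D. P., "Necessary and Sufficient Conditions for a Penalty Method to be Exact," Math. Programming 9 (1975), pp. 87–99.

3. Csiszár, I. and G. Tusnády, "Information Geometry and Alternating Minimization Procedures," Statistics and Decisions, Supplement 1 (1984), pp. 205–237.

4. Dadush, D., L. A. Végh and G. Zambelli, "Rescaling Algorithms for Linear Conic Feasibility," arXiv:1611.06427.

5. Ferris, M. C., "Finite Termination of the Proximal Point Algorithm," Math. Programming 50 (1991), pp. 359–366.

6. Güler, O. and Y. Ye, "Convergence Behavior of Interior-Point Algorithms," Math. Programming 60 (1993), pp. 215–228.

7. Hoeffding, W., "Probability Inequalities for Sums of Bounded Random Variables," J. Amer. Statist. Assoc. 58 (1963), pp. 13–30.

8. Hoffman, A. J., "On Approximate Solutions of Systems of Linear Inequalities," J. Res. Nat. Bur. Standards 49 (1952), pp. 263–265.

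9. Iusem, A. N. and M. Teboulle, "Convergence Rate Analysis of Nonquadratic Proximal Methods for Convex and Linear Programming," Math. Oper. Res. 20 (1995), pp. 657–677.

10. Murphy, F. H., "A Generalized Lagrange Multiplier Function Algorithm for Nonlinear Programming," Discussion Paper 114, Center for Mathematical Studies in Economics and Management Science, Northwestern University, 1974.

11. Nemirovsky, A. S. and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

12. Polyak, B. T. and N. V. Tretyakov, "An Iterative Method for Linear Programming and its Economic Interpretation," Ekonomika i Matematicheskie Metody 8 (1972), pp. 740–751.

13. Polyak, R. and M. Teboulle, "Nonlinear Rescaling and Proximal-like Methods in Convex Optimization," Math. Programming 76 (1997), pp. 265–284.

14. Powell, M. J. D., "Some Convergence Properties of the Modified Log Barrier Method for Linear Programming," SIAM J. Optim. 5 (1995), pp. 695–739.

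15. Rockafellar, R. T., "The Elementary Vectors of a Subspace of $R^N$," in Combinatorial Mathematics and its Applications, University of North Carolina Press, 1969, pp. 104–127.

16. Rockafellar, R. T., "Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming," Math. Oper. Res. 1 (1976), pp. 97–116.

17. Taylor, A. B., J. M. Hendrickx and F. Glineur, "Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods," Math. Programming 161 (2017), pp. 307–345.

18. Tseng, P. and D. P. Bertsekas, "On the Convergence of the Exponential Multiplier Method for Convex Programming," Math. Programming 60 (1993), pp. 1–19.
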